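# Partitioned Quasi-Newton Matrices Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a strongly convex, partially separable quadratic on which the partitioned PSB, DFP and BFGS methods with unit steps can converge superlinearly while their matrices diverge. The initial point and matrices are specially chosen, but they can be arbitrarily close to the solution and to the exact element Hessians. Hence the matrix convergence theorem of Ge and Powell does not extend to partitioned updates. On the same quadratic, the matrix corrections can eventually exceed any given square summable sequence, so the summability estimate of Cao and Yao is best possible. For the PSB update, with Lipschitz element Hessians and summable errors in the iterates, we also determine the possible limit sets of the error of an element matrix that is updated infinitely often. They are exactly the nonempty compact connected sets of singular symmetric matrices with a common spectrum.

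*Keywords:* partially separable optimization, partitioned PSB method, partitioned BFGS method, convergence of quasi-Newton matrices, limit sets

*MSC:* 49M15, 65K10, 90C53

## 1. Introduction

This paper is concerned with the problem

$$\min f(x)=\sum_{i=1}^m f_i(x),\qquad x\in R^n, \tag{1.1}$$

in which every element function $f_i$ is of class $C^2$ and involves a small number of variables. Gradients and Hessians are written $g,G$ for $f$ and $g_i,G_i$ for $f_i$.

A partitioned quasi-Newton method keeps one approximation $B_k^{(i)}$ of each $G_i$. Its full step version is

$$B_k=\sum_{i=1}^m B_k^{(i)},\qquad B_ks_k=-g(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1.2}$$

Each $B_k^{(i)}$ is updated from the element's own step $s_k^{(i)}$ and gradient difference $y_k^{(i)}$. Griewank and Toint [1, 2] introduced these methods and proved local superlinear convergence. Cao and Yao [3] studied the partitioned PSB update and globalized it by a projection. Their superlinear analysis rests on the estimate [3, Lemma 2.2]

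$$\sum_{k=0}^\infty\sum_{i=1}^m \big(\delta_k^{(i)}\big)^2<\infty,\qquad \delta_k^{(i)}=\frac{\|y_k^{(i)}-B_k^{(i)}s_k^{(i)}\|}{\|s_k^{(i)}\|}, \tag{1.3}$$

valid for Lipschitz element Hessians and summable steps. It makes the corrections $B_{k+1}-B_k$ square summable, but it does not decide whether $B_k$ has a limit.

Without partitioning, this question has a classical answer. Ge and Powell [4] proved that the DFP and BFGS matrices converge if unit steps are used, the Hessian is Lipschitz, and the iterates tend to a stationary point with positive definite Hessian. No independence of the steps is needed, and the limit may differ from the Hessian. Stoer [5] extended this to the restricted Broyden class. Other results impose conditions on the steps, such as uniform linear independence; see Powell [6], Boggs and Tolle [7], and Welzel and Hauser [8]. Counterexamples of a different kind concern the iterates. Mascarenhas [9] gives nonconvergent BFGS iterates, and Liu, Li and Wen [10] show that BFGS with exact line searches can have Q-order one. We know of no earlier result that settles the partitioned form of the Ge–Powell theorem.

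In this paper, we show that it fails, and that (1.3) cannot be improved. There is a quadratic, with strongly convex elements of at most six variables, on which the partitioned PSB, DFP and BFGS matrices can diverge. Their corrections can decay as slowly as any square summable sequence. With elements of at most $d+1$ variables, $d\ge5$, the limit set of $\{B_k\}$ can be homeomorphic to any nonempty compact connected subset of $R^d$ (Theorem 4.1). For PSB we also characterize the limit sets of a single element (Theorem 4.2).

As in [9], we first design the steps and then obtain the problem by interpolation. Our objective is a fixed quadratic, however, so an infinite trajectory has to be encoded in the initial data alone. We do this by continuing arbitrary symbol sequences from a degenerate limit, an idea that goes back to the anti-integrable limit of Aubry and Abramovici [11]. The symbols are then chosen by feedback.

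Section 2 gives the properties that every run must have. Section 3 constructs the quadratic and shows how its steps can be steered. Section 4 derives the main theorems, and Section 5 contains some remarks.

## 2. The Partitioned Matrices and Their Properties

We regard $s^{(i)}$ as the subvector of $s$ formed by the variables of $f_i$. Element matrices have the corresponding order and are padded with zeros when they are summed. An element with $s_k^{(i)}=0$ is not updated. A *run* is an infinite sequence generated by (1.2) with every $B_k$ nonsingular and every $s_k\ne0$. The *limit set* of a sequence is the set of its accumulation points.

Put $Q(s)=I-ss^T/\|s\|^2$ and $Q(0)=I$. If $\bar G$ is the mean of $G_i$ over the segment $[x_k,x_{k+1}]$, the PSB update can be written as

$$B_{k+1}^{(i)}-\bar G=Q(s_k^{(i)})\,\big(B_k^{(i)}-\bar G\big)\,Q(s_k^{(i)}). \tag{2.1}$$

In particular,

$$\|B_{k+1}^{(i)}-B_k^{(i)}\|_F\le\sqrt2\,\delta_k^{(i)}. \tag{2.2}$$

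**Assumption 2.1.** Each $G_i$ is Lipschitz continuous, and $\sum_k\|x_k-x^*\|<\infty$ for some $x^*$.

The second condition holds for every superlinearly convergent run. We write $E_k^{(i)}=B_k^{(i)}-G_i(x^*)$ and $E_k=\sum_iE_k^{(i)}$. A set of symmetric matrices is called *admissible* if it is nonempty, compact and connected, and its members are singular and have the same eigenvalues, counted with multiplicity.

**Lemma 2.1.** *Let a partitioned PSB run satisfy Assumption 2.1, and let $s_k^{(i)}\neq0$ for infinitely many $k$. Then the limit set of $\{E_k^{(i)}\}$ is admissible.*

*Proof.* Drop the index $i$, and put $Q_k=Q(s_k)$ and $D_k=\bar G-G(x^*)$. By (2.1),

$$E_{k+1}=Q_kE_kQ_k+R_k,\qquad R_k=D_k-Q_kD_kQ_k, \tag{2.3}$$

where $\|D_k\|$ and $\|R_k\|$ are summable. Hence $\{E_k\}$ is bounded. The identity

$$\|E_k-Q_kE_kQ_k\|_F^2=\|E_k\|_F^2-\|E_{k+1}-R_k\|_F^2$$

shows that its left side is summable. Thus $E_{k+1}-E_k\to0$, and the limit set is nonempty, compact and connected.

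Let $\lambda_j$ denote the $j$-th largest eigenvalue. The minimax principle gives $\max\{\lambda_j(QEQ),0\}\le\max\{\lambda_j(E),0\}$ for every orthogonal projector $Q$. So $\max\{\lambda_j(E_k),0\}$ is nonincreasing up to summable terms, and it converges. The same argument applies to $-E_k$, so all eigenvalues converge. Finally, $E_{k+1}s_k=D_ks_k$ shows that one of the limits is zero. $\square$

For comparison with the example, we record the counterpart of the Ge–Powell theorem for the ordinary PSB method.

**Lemma 2.2.** *Let $m=1$, let a PSB run satisfy Assumption 2.1, and let $G(x^*)$ be positive definite. Then $\sum_k\|B_{k+1}-B_k\|<\infty$.*

*Proof.* Use the notation of (2.3). Define $K_0=\|E_0\|I$ and $K_{k+1}=Q_kK_kQ_k+\|R_k\|I$, so that $-K_k\preceq E_k\preceq K_k$. Put $\hat s_k=s_k/\|s_k\|$ and $\eta_k=\hat s_k^TK_k\hat s_k$. Taking traces gives $\sum_k\eta_k<\infty$.

Split $\hat s_{k+1}$ into $Q_k\hat s_{k+1}$ and a multiple of $\hat s_k$. The triangle inequality for the seminorm defined by $K_k$ gives

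$$|\hat s_{k+1}^TE_k\hat s_k|\le(\hat s_{k+1}^TK_k\hat s_{k+1})^{1/2}\eta_k^{1/2}\le(\eta_{k+1}^{1/2}+\eta_k^{1/2})\,\eta_k^{1/2}.$$

Now $B_{k+1}s_{k+1}=(E_k-D_k)s_k$ and $\hat s_{k+1}^TB_{k+1}\hat s_{k+1}\ge\lambda_{\min}(G(x^*))-\eta_{k+1}$. Multiplying the first relation by $\hat s_{k+1}^T$ shows that $\|s_{k+1}\|/\|s_k\|$ is summable. So is $\delta_k^{(1)}=\|B_{k+1}s_{k+1}\|/\|s_k\|$, and (2.2) completes the proof. $\square$

From now on all elements are quadratic forms, $f(x)=\frac12x^TAx$ with $A$ positive definite, and $x^*=0$. If $B_ks_k=-g(x_k)$, then $g(x_{k+1})=-E_ks_k$. A run therefore satisfies

$$(A+E_{k+1})s_{k+1}=E_ks_k,\qquad k\ge0. \tag{2.4}$$

Conversely, suppose that nonzero steps and element matrices satisfy the update formulas and (2.4), with every $B_k$ nonsingular. By induction, they form the run that starts at $x_0=-A^{-1}B_0s_0$.

All three updates leave an exact positive definite element Hessian unchanged. The other elements used in Section 3 are covered by the next lemma.

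**Lemma 2.3.** *Let an element have two variables, Hessian $\mu I$ with $\mu>0$, and error $eQ(s')$ with $e>-\mu$ and $s'\ne0$. Let $s\neq0$, and let $S$ be the squared sine of the angle between $s'$ and $s$. After the update along $s$, the error is $e_+Q(s)$, where*

$$e_+=e(1-S)\quad\text{for PSB and DFP},\qquad e_+=\frac{e(1-S)}{1+eS/\mu}\quad\text{for BFGS}.$$

*Proof.* The new error is symmetric and annihilates $s$, so it is a multiple of $Q(s)$. The PSB formula follows from (2.1), and DFP coincides with PSB because $y=\mu s$. For BFGS, use $\det B_+=\det B\cdot s^Ty/s^TBs$. $\square$

## 3. A Quadratic Problem with Steerable Steps

Fix $d\ge5$. Let $e_j$ be the coordinate vectors of $R^d$, with indices taken modulo $d$. We use four small positive constants, chosen in the order

$$\varrho,\quad\varepsilon,\quad\zeta,\quad\lambda.$$

Each is sufficiently small in terms of $d$ and the preceding ones.

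A *symbol* is one of the four pairs $\omega=(\bar r(\omega),\bar\kappa(\omega))\in\{2,\frac12\}\times\{1,-1\}$. Assign to the symbols four distinct points $\bar\alpha(\omega)$ on the first coordinate axis of $R^{d-1}$. Choose a polynomial $H$ such that, for each symbol,

$$H(\bar\alpha(\omega)+\beta)=\bar r(\omega)-\bar\kappa(\omega)\beta_2+\tfrac12\sum_{j\ne2}\beta_j^2+O(\|\beta\|^3). \tag{3.1}$$

Univariate Hermite interpolation provides one of the form $H_1(\alpha_1)-\alpha_2H_2(\alpha_1)+\frac12\sum_{j\ge3}\alpha_j^2$, of degree at most 11. Let $\varphi$ be a polynomial of degree at most 12 with $\partial_1\varphi=H$ and $\varphi(0)=0$. Put

$$\xi(k,\alpha)=e_k+\varepsilon\sum_{j=1}^{d-1}\alpha_je_{k+j}.$$

**Lemma 3.1.** *There are vectors $\ell_1,\dots,\ell_M\in(0,\infty)^d$, independent of $\varepsilon$, and real weights $c_l^*=c_l^*(\varepsilon)$ with sum one, such that $\Phi(\xi)=\sum_lc_l^*\log(\ell_l^T\xi)$ satisfies*

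$$\varepsilon^{-1}\big[\Phi(\xi(k,\alpha))-\Phi(e_k)\big]=\varphi(\alpha)+O(\varepsilon) \tag{3.2}$$

*for all $k$. The estimate is uniform for bounded $\alpha$, together with the derivatives in $\alpha$ of order at most three.*

*Proof.* For a multi-index $a\ne0$, the coefficient of $\beta^a$ in $\log\big(\ell^T(e_k+\sum_j\beta_je_{k+j})\big)$ is a nonzero constant times

$$(\ell^Te_k)^{-|a|}\prod_j(\ell^Te_{k+j})^{a_j}.$$

For $k$ modulo $d$ and $1\le|a|\le12$, these Laurent monomials are distinct and nonconstant. Together with the function 1, they are linearly independent on $(0,\infty)^d$. Let $M$ be the total number of these functions, and choose $M$ points $\ell_l$ at which their evaluation matrix is nonsingular. The sum of the weights and all these Taylor coefficients can then be prescribed freely.

Let $c^0$ have sum one and make all these coefficients vanish. For $1\le i\le12$, let $c^i$ have sum zero and produce, at every $e_k$, the homogeneous part of $\varphi$ of degree $i$. Take $c^*=c^0+\sum_i\varepsilon^{1-i}c^i$. The remainder contributed by $c^i$ to (3.2) is $O(\varepsilon^{13-i})$ for $i\geq1$ and $O(\varepsilon^{12})$ for $i=0$. The same bounds hold for its derivatives in $\alpha$. $\square$

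Let $L$ have rows $\ell_l^T$. The variables of our problem are $(z,u,\xi,v)\in R\times R^d\times R^d\times R^M$, and

$$f=\tfrac12\big(z^2+\|u\|^2+\|u+\xi\|^2+\zeta^{-2}\|v-L\xi\|^2\big). \tag{3.3}$$

The form $2f$ is the sum of

$$z^2,\qquad u_j^2+(u_j+\xi_j)^2-\tfrac14\xi_j^2\quad(j\le d),\qquad\tfrac1{4M}\|\xi\|^2+\zeta^{-2}(v_l-\ell_l^T\xi)^2\quad(l\le M).$$

Each of these is positive definite in its own variables. Remove small multiples of $z^2,u_j^2,v_l^2$ from them to form the *active* elements

$$\tfrac\mu2(z^2+v_l^2),\quad l\le M,\qquad\qquad\tfrac\mu2(z^2+u_j^2),\quad j\le d.$$

For small $\mu\in(0,1]$, the remaining *passive* elements are still positive definite. They are initialized with their exact Hessians, so their errors are always zero. No element has more than $d+1$ variables.

We shall make the ratio of the $u$-part to the $z$-part of $s_k$ follow a given sequence $\bar t_k$. Below, $|\cdot|$ is the maximum norm.

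**Assumption 3.1.** The numbers $h_k>0$ and vectors $\bar t_k\in[-1,1]^d$ satisfy

$$\sum_{k\ge0}h_k^2\le1,\qquad|\log(h_{k+1}/h_k)|\le\lambda,\qquad|\bar t_{k+1}-\bar t_k|\le\lambda h_k.$$

Let $0<\delta\le\mu$. We look for steps of the form

$$s_k=\rho_k(\theta_k,\ \theta_kt_k,\ \xi_k,\ v_k),\qquad\xi_k=\xi(k,\alpha_k),\qquad v_k=L\xi_k+\zeta q_k. \tag{3.4}$$

The quantities $\theta_k,t_k,\alpha_k,q_k$ are also defined for $k=-1$, and $q_{-1}=q_0=0$. A second subscript denotes a component. We introduce unknowns $r_k,\kappa_k\in R$ and $\pi_k\in R^d$ through

$$\theta_k=r_k\theta_{k-1},\qquad t_{k,j}=t_{k-1,j}+\frac{\theta_{k-1}(1+t_{k-1,j}^2)\,\pi_{k,j}}{\varepsilon r_k},\qquad\rho_{k+1}=\frac{\delta\theta_{k-1}^2\kappa_k}{\varepsilon}\rho_k. \tag{3.5}$$

At iteration $k\ge0$, the errors of the two kinds of active elements are to be

$$\delta c_{k,l}\,Q\big((\theta_{k-1},v_{k-1,l})\big)\qquad\text{and}\qquad\delta b_{k,j}\,Q\big((1,t_{k-1,j})\big). \tag{3.6}$$

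By Lemma 2.3, the updates preserve this form if every weight $c_{k,l}$ and $b_{k,j}$ evolves by

$$c\longmapsto\frac{c(1-S)}{1+\nu cS}. \tag{3.7}$$

Here $S$ is the squared sine of the angle between the element's directions at $k-1$ and $k$. The parameter is $\nu=0$ for PSB and DFP, and $\nu=\delta/\mu$ for BFGS. The estimates in Lemmas 3.3–3.5 will be uniform in $\delta,\nu\in[0,1]$.

Define

$$F_{k,l}=\frac{c_{k,l}\,(v_{k,l}-r_kv_{k-1,l})}{v_{k-1,l}^2+\theta_{k-1}^2},\qquad U_{k,j}=\frac{b_{k,j}\pi_{k,j}}{\varepsilon},\qquad Z_k=-v_{k-1}^TF_k-\theta_{k-1}t_{k-1}^TU_k. \tag{3.8}$$

**Lemma 3.2.** *Let (3.4)–(3.6) hold, with all $\rho_k,\theta_k,\kappa_k$ nonzero. Then (2.4) is equivalent to*

$$Z_k=\varepsilon^{-1}\theta_{k-1}\kappa_k(\theta_{k+1}+\delta\theta_kZ_{k+1}), \tag{3.9a}$$

$$\varepsilon U_k=\kappa_k(\xi_{k+1}+2\theta_{k+1}t_{k+1}+\delta\theta_k^2U_{k+1}), \tag{3.9b}$$

$$\varepsilon L^TF_k=\kappa_k(\xi_{k+1}+\theta_{k+1}t_{k+1}+\delta\theta_k^2L^TF_{k+1}), \tag{3.9c}$$

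$$q_{k+1}=\zeta(\varepsilon F_k/\kappa_k-\delta\theta_k^2F_{k+1}). \tag{3.9d}$$

*Proof.* Direct multiplication gives

$$E_ks_k=\delta\rho_k\theta_{k-1}\,(Z_k,\ \theta_{k-1}U_k,\ 0,\ \theta_{k-1}F_k),$$

$$As_k=\rho_k\,(\theta_k,\ \ \xi_k+2\theta_kt_k,\ \ \xi_k+\theta_kt_k-\zeta^{-1}L^Tq_k,\ \ \zeta^{-1}q_k).$$

The $z$-, $u$- and $v$-rows of (2.4) are (3.9a), (3.9b) and (3.9d). Adding $L^T$ times the $v$-row to the $\xi$-row gives (3.9c). $\square$

We separate the unknowns into fast variables $w_k$ and slow variables $V_k$, $k\ge0$:

$$w_k=(\alpha_{k-1},r_k,\kappa_k,\pi_k,q_{k+1}),\qquad V_k=(\sigma_k,\chi_k,\gamma_k),$$

where

$$\theta_{k-1}=\zeta h_ke^{\sigma_k},\qquad t_{k-1}=\bar t_k+h_k\chi_k,\qquad(c_k,b_k)=(c^*,\mathbf 1)+\zeta\gamma_k. \tag{3.10}$$

For a sequence of symbols $\boldsymbol\omega=(\omega_k)_{k\ge0}$, put

$$\bar w_k=\big(\bar\alpha(\omega_k),\ \bar r(\omega_k),\ \bar\kappa(\omega_k),\ \bar\kappa(\omega_k)e_{k+1},\ 0\big).$$

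Let $\mathcal W(\boldsymbol\omega)$ be the set of sequences $w$ with $|w_k-\bar w_k|\le\varrho$ for all $k$. We work with $w\in\mathcal W(\boldsymbol\omega)$ and $|V_k|\le5$. On this domain $r_k$, $|\kappa_k|$ and $v_{k,l}$ are bounded away from zero.

The first two recurrences in (3.5), together with (3.7), take the form $V_{k+1}=\Psi_k(V_k,w)$:

$$\begin{aligned}
\sigma_{k+1}&=\sigma_k+\log r_k-\log(h_{k+1}/h_k),\\
\chi_{k+1,j}&=\frac{h_k}{h_{k+1}}\Big(\chi_{k,j}+\frac\zeta\varepsilon\,\frac{e^{\sigma_k}(1+t_{k-1,j}^2)}{r_k}\,\pi_{k,j}-\frac{\bar t_{k+1,j}-\bar t_{k,j}}{h_k}\Big),\\
\gamma_{k+1}&=\gamma_k+\zeta h_k^2\,\Gamma_k.
\end{aligned} \tag{3.11}$$

To obtain the last line, substitute (3.5) for $\theta_k$ and $t_k$. Each $S$ in (3.7) is then $\theta_{k-1}^2$ times a smooth function. Hence $\Gamma_k$ is a function of $V_k$ and $w_{k-2},\dots,w_{k+1}$, bounded with its first derivatives independently of $k$ and of small $\zeta$. Variables $w_i,V_i$ with $i<0$ are always omitted. For small $\zeta,\lambda$ we get

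$$|\Psi_k(V,w)-V|\le1,\qquad|\Psi_k(V,w)-\Psi_k(V',w')|\le2|V-V'|+4\max_{k-2\le i\le k+1}|w_i-w_i'|. \tag{3.12}$$

The second bound holds whenever $w_i$ and $w_i'$ belong to the same symbol for each index involved.

Let $\Pi$ truncate each coordinate to $[-5,5]$, and define $V(w)$ by

$$V_0=0,\qquad V_{k+1}=\Pi\Psi_k(V_k,w). \tag{3.13}$$

We first solve (3.9) for arbitrary symbols, with $\theta,t,c,b$ given by (3.10) and (3.13). Afterwards we choose the symbols so that truncation never occurs.

**Lemma 3.3.** *For each $\boldsymbol\omega$, system (3.9) is equivalent on the above domain to $w_k=T_k(w,V)$, $k\ge0$. The map $T_k$ depends only on $\omega_k$ and on $w_i,V_i$ with $|i-k|\le4$, and its Lipschitz constant in the maximum norm is at most $2^{-12}$. There is a solution $w\in\mathcal W(\boldsymbol\omega)$ with $V=V(w)$.*

*Proof.* Here $O(\varepsilon)$ and $O(\zeta)$ include first derivatives in $w$ and $V$. The constants in $O(\zeta)$ may depend on $\varepsilon$. All estimates are uniform, because the variables and parameters range over compact sets and only finitely many forms of the equations occur.

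The coordinate of $\xi_{k-1}$ along $e_{k-1}$ is one. We may therefore replace that component of (3.9c) by the scalar product of (3.9c) with $\xi_{k-1}$. By (3.4) and (3.8),

$$\xi_{k-1}^TL^TF_k=-Z_k-\theta_{k-1}t_{k-1}^TU_k-\zeta q_{k-1}^TF_k.$$

Substitute (3.9a) for $Z_k$ and divide by $\varepsilon\kappa_k$. The new equation is

$$\varepsilon^{-1}\xi_{k-1}^T\xi_{k+1}=O(\zeta),$$

and its left side equals $\alpha_{k-1,2}+\alpha_{k+1,d-2}+O(\varepsilon)$.

Since $\sum_lc_l^*=1$, (3.8) also gives

$$Z_k=r_k-\nabla\Phi(\xi_{k-1})^T\xi_k+O(\zeta),$$

$$L^TF_k=-\nabla^2\Phi(\xi_{k-1})\xi_k-r_k\nabla\Phi(\xi_{k-1})+O(\zeta).$$

Let a subscript $j$ on $\Phi$ denote differentiation along $e_{k-1+j}$ at $\xi_{k-1}$. For $1\le i,j\le d-1$, Lemma 3.1 yields

$$\Phi_j=\partial_j\varphi(\alpha_{k-1})+O(\varepsilon),\qquad\varepsilon\Phi_{ij}=\partial_i\partial_j\varphi(\alpha_{k-1})+O(\varepsilon).$$

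The identities $\xi^T\nabla\Phi=1$ and $(\nabla^2\Phi)\xi=-\nabla\Phi$ then show that $\Phi_0$ and $\Phi_{0j}$ are $O(1)$. Recall that $\xi_k=e_k+O(\varepsilon)$ and $\partial_1\varphi=H$. It follows that (3.9) is equivalent to $\mathcal R_k=0$, where, up to $O(\varepsilon)+O(\zeta)$, the components of $\mathcal R_k$ are

$$\begin{gathered}
\partial_jH(\alpha_{k-1})\quad(j\ne2),\qquad\alpha_{k-1,2}+\alpha_{k+1,d-2},\qquad r_k-H(\alpha_{k-1}),\\
\kappa_k+\partial_2H(\alpha_{k-1}),\qquad\pi_k-\kappa_ke_{k+1},\qquad q_{k+1}.
\end{gathered} \tag{3.14}$$

The exact residual $\mathcal R_k$ involves only $w_i,V_i$ with $|i-k|\le2$.

By (3.1) and $d-2\ge3$, the expressions (3.14) vanish at $\bar w$. Their linearization $J$ at $\bar w$ sends an increment, marked by dots, to

$$\begin{gathered}
\dot\alpha_{k-1,j}\quad(j\ne2),\qquad\dot\alpha_{k-1,2}+\dot\alpha_{k+1,d-2},\qquad\dot r_k+\bar\kappa(\omega_k)\dot\alpha_{k-1,2},\\
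\dot\kappa_k,\qquad\dot\pi_k-\dot\kappa_ke_{k+1},\qquad\dot q_{k+1}.
\end{gathered}$$

Since $d-2\ne2$, this system is inverted by substitution in the displayed order. Thus $J^{-1}$ is bounded, and its $k$-th block uses only blocks $k$ and $k+2$ and the symbol $\omega_k$.

Put $T=w-J^{-1}\mathcal R$. The first derivatives of $T_k$ are $O(\varrho)+O(\varepsilon)+O(\zeta)$, and $T_k(\bar w,V)-\bar w_k=O(\varepsilon)+O(\zeta)$. By the order in which the constants are chosen, the Lipschitz constant is at most $2^{-12}$ and $|T_k(\bar w,V)-\bar w_k|\le\varrho/2$.

Hence $w\mapsto T(w,V(w))$ maps $\mathcal W(\boldsymbol\omega)$ into itself. This set is convex and compact in the product topology. The map is continuous, since each coordinate depends continuously on finitely many coordinates. The Schauder–Tychonoff theorem gives a fixed point. $\square$

For each $\boldsymbol\omega$ fix one such solution, and denote its slow variables by $V_k(\boldsymbol\omega)$. The next lemma shows that they depend only weakly on future symbols.

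**Lemma 3.4.** *If $\omega_i=\omega_i'$ for all $i<j$, then $|V_j(\boldsymbol\omega)-V_j(\boldsymbol\omega')|\le3$.*

*Proof.* We may assume $j\ge1$. Let $X=\max_{0\le k<j}4^{j-k}|w_k-w_k'|$. Since $\Pi$ is nonexpansive, (3.12) gives by induction

$$|V_k-V_k'|\le8X\,4^{k-j},\qquad k<j.$$

For $k\le j-5$, Lemma 3.3 now yields

$$4^{j-k}|w_k-w_k'|\le2^{-12}\cdot8\cdot4^4X=X/2.$$

For $j-4\le k<j$, the same quantity is at most $4^4\cdot2\varrho$. Thus $X\le512\varrho$, and $|V_{j-1}-V_{j-1}'|\le2X\le1$ if $\varrho\le2^{-10}$. By (3.12), each sequence moves by at most one in the next step. $\square$

**Lemma 3.5.** *There is a symbol sequence for which no truncation occurs in (3.13).*

*Proof.* Suppose that $\omega_0,\dots,\omega_{k-1}$ have been chosen. Extend them by a fixed symbol, and let $(\sigma',\chi',\gamma')$ be the slow variable of this extension at time $k$. Choose $\omega_k$ by

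$$\bar r(\omega_k)=\begin{cases}\frac12,&\sigma'>0,\\2,&\text{otherwise},\end{cases}\qquad\qquad\bar\kappa(\omega_k)=\begin{cases}-1,&e_{k+1}^T\chi'>0,\\1,&\text{otherwise}.\end{cases}$$

Consider the solution for the resulting infinite sequence. By Lemma 3.4, any coordinate of $V_k$ with modulus above 3 has the same sign as the corresponding coordinate of $(\sigma',\chi',\gamma')$. We examine the increments in (3.11) before truncation.

The coordinate $\sigma_k$ moves by at most one, and it moves towards zero whenever $|\sigma_k|>3$. So it stays in $[-4,4]$. Also $|\gamma_k|\le\zeta\sup_i|\Gamma_i|\sum_ih_i^2\le1$ for small $\zeta$.

The increment of $\chi_{k,j}$ is $(\zeta/\varepsilon)C_{k,j}\pi_{k,j}+O(\lambda)$, where $C_1^{-1}\le C_{k,j}\le C_1$ for an absolute constant $C_1$. Call $k$ a *control time* for $j$ if $k+1\equiv j\pmod d$. At a control time $|\pi_{k,j}-\bar\kappa(\omega_k)|\le\varrho$, and at all other times $|\pi_{k,j}|\le\varrho$.

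Take $\varrho\le1/(4dC_1^2)$, then $\zeta/\varepsilon$ small, and then $\lambda$ small compared with $\zeta/\varepsilon$. The increment at a control time then has the sign $\bar\kappa(\omega_k)$, and its modulus exceeds the sum of the moduli of the next $d-1$ increments. Moreover, the moduli of any $d$ consecutive increments sum to at most $1/2$.

So if $|\chi_{k,j}|>3$ at a control time, it is smaller at the next one. By induction, $|\chi_{k,j}|\le7/2$ at control times and $|\chi_{k,j}|\le4$ at all times. No coordinate reaches the truncation level. $\square$

We can now state the result of the construction.

**Theorem 3.1.** *For problem (3.3) there are constants $\delta_0,C>0$ with the following property. Let Assumption 3.1 hold, let $0<\delta\le\delta_0$, and choose the PSB, DFP or BFGS update. Then there is a run, with $x_0$ as close to zero as desired, such that for all $k$:*

*(a) every $B_k^{(i)}$ is positive definite, and $\|E_k^{(i)}\|\le C\delta$;*

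*(b) $C^{-1}\delta h_k^2\le\|x_{k+1}\|/\|x_k\|\le C\delta h_k^2$;*

*(c) the $u$-part of $s_k$ is a nonzero scalar times a vector $t_k$ with $\|t_k-\bar t_k\|\le Ch_k$;*

*(d) $\|B_{k+1}-B_k\|\ge C^{-1}\delta h_k$.*

*Moreover, $B_k-\Xi(\bar t_k)\to0$ for a continuous injective map $\Xi$ from $R^d$ to the symmetric matrices.*

*Proof.* Take the solution of Lemma 3.5. Choose any $\rho_0\ne0$, and define $\rho_k$ by (3.5). Since there is no truncation, (3.5) and (3.7) hold, and Lemma 3.2 gives (2.4).

The weights are bounded. So for small $\delta_0$, statement (a) holds, Lemma 2.3 applies, and $\|A^{-1}B_k-I\|\le1/2$. We have therefore constructed a run, with $x_k=-A^{-1}B_ks_k$. The numbers $\|x_k\|$, $\|s_k\|$ and $|\rho_k|$ are comparable. Hence (b) and (c) follow from (3.5), (3.10) and Assumption 3.1, and $x_0$ is small when $\rho_0$ is.

The $(u_j,u_j)$ and $(z,u_j)$ entries of $E_k$ are

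$$\frac{\delta b_{k,j}}{1+t_{k-1,j}^2}\qquad\text{and}\qquad-\frac{\delta b_{k,j}\,t_{k-1,j}}{1+t_{k-1,j}^2}, \tag{3.15}$$

with $b_{k,j}\in[\frac12,\frac32]$. Their quotient determines $t_{k-1,j}$, so $|t_k-t_{k-1}|$ is at most a constant times $\delta^{-1}\|B_{k+1}-B_k\|$. By (3.5) with $j\equiv k+1$, it is at least a positive constant times $h_k$. This proves (d).

Finally, the weights converge by (3.11), and $\theta_k\to0$. The errors of the elements $(z,v_l)$ therefore converge. Let $\Xi(t)$ be the sum of $A$, these limits, and the padded matrices $\delta b_{\infty,j}Q((1,t_j))$. Then $B_k-\Xi(\bar t_k)\to0$, and $\Xi$ is injective by (3.15). $\square$

**Remark.** Along these runs, $g(x_k)^Ts_k=-(1+O(\delta))s_k^TAs_k$ and $g(x_{k+1})^Ts_k=O(\delta)s_k^TAs_k$. For any given Wolfe parameters with decrease parameter below $1/2$, every unit step therefore satisfies the Armijo and Wolfe conditions once $\delta$ is small.

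## 4. Divergence and Limit Sets

We use a standard fact twice. Every nonempty compact connected metric space is the limit set of a sequence of its points whose consecutive distances tend to zero. To obtain such a sequence, visit a finite $1/j$-net by a chain with links shorter than $1/j$, for $j=1,2,\dots$ in turn.

**Theorem 4.1.** *For each $d\ge5$ there is a strongly convex quadratic (1.1), whose elements have at most $d+1$ variables and are strongly convex in them, with the following property. Let $\mathcal C\subset R^d$ be nonempty, compact and connected, and let $a_k>0$ satisfy $\sum_ka_k^2<\infty$. Then each of the full step partitioned PSB, DFP and BFGS methods has a run such that:*

*(a) $x_0$ and all $B_k^{(i)}$ lie in arbitrarily small prescribed neighborhoods of $x^*$ and $G_i$, and all $B_k^{(i)}$ are positive definite;*

*(b) $x_k\to x^*$ Q-superlinearly;*

*(c) the limit set of $\{B_k\}$ is homeomorphic to $\mathcal C$;*

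*(d) $\|B_{k+1}-B_k\|\ge a_k$ and $\|x_{k+1}-x^*\|\ge a_k^2\|x_k-x^*\|$ for all large $k$.*

*In particular, $\{B_k\}$ diverges if $\mathcal C$ has more than one point.*

*Proof.* Use problem (3.3), and scale $\mathcal C$ into $[-1,1]^d$. Choose a square summable sequence $a_k'\ge1/(k+1)$ with $a_k'/a_k\to\infty$. Let $h_k$ be a constant multiple of $\sum_{j\ge0}e^{-\lambda|k-j|}a_j'$. By Young's inequality the constant can be chosen so that $\sum_kh_k^2=1$. Then

$$|\log(h_{k+1}/h_k)|\le\lambda,\qquad\sum_kh_k=\infty,\qquad h_k/a_k\to\infty.$$

Take a sequence in $\mathcal C$ as described above, and join its points by segments. Spending at least unit time on each segment gives a 1-Lipschitz path $\psi:[0,\infty)\to[-1,1]^d$ with limit set $\mathcal C$. Put $\bar t_k=\psi(\lambda\sum_{i<k}h_i)$. Assumption 3.1 holds, and $\{\bar t_k\}$ has limit set $\mathcal C$. All assertions now follow from Theorem 3.1 with small $\delta$, the limit set of $\{B_k\}$ being $\Xi(\mathcal C)$. $\square$

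For PSB, (2.2) and (d) give $\sum_i\delta_k^{(i)}\ge a_k/\sqrt2$ for large $k$. Hence no exponent below two is possible in (1.3), even on this one quadratic. For $m=1$ and a positive definite Hessian, the proof of Lemma 2.2 gives the exponent one.

The next theorem shows that the restrictions in Lemma 2.1 are the only ones.

**Theorem 4.2.** *Let $p\ge2$, and let $\Omega$ be a set of symmetric $p\times p$ matrices. The following are equivalent.*

*(i) $\Omega$ is the limit set of the errors of an element that is updated infinitely often, in some partitioned PSB run satisfying Assumption 2.1.*

*(ii) $\Omega$ is admissible.*

*One strongly convex quadratic, with one decomposition depending only on $p$, realizes all admissible sets by superlinearly convergent runs.*

*Proof.* Lemma 2.1 shows that (i) implies (ii).

For the converse, take problem (3.3) with $d=\max\{p,5\}$. Split off from the passive elements two new elements, each a small positive multiple of $u_1^2+\dots+u_p^2$. Give them initial errors $X$ and $-X$. By (2.1) their errors remain opposite, so they cancel in $B_k$. The steps of Theorem 3.1 are therefore unaffected, and we may choose $X$ after the steps.

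Write the members of $\Omega$ as $R\,\mathrm{diag}(0,\Lambda)R^T$, with $R\in SO(p)$ and a fixed diagonal matrix $\Lambda$ of order $p-1$. Choose a sequence in $\Omega$ with limit set $\Omega$ and consecutive distances tending to zero. The orbit of $\mathrm{diag}(0,\Lambda)$ is homeomorphic to the compact quotient of $SO(p)$ by its stabilizer. Choosing nearest representatives successively, we can lift the sequence to matrices $R_j$ with $\|R_{j+1}-R_j\|\to0$.

Call a curve in $SO(p)$ *horizontal* if $R^T\dot R$ lies almost everywhere in the span of the matrices $e_je_1^T-e_1e_j^T$, where the $e_j$ are now coordinate vectors of $R^p$. These matrices and their commutators span all skew-symmetric matrices. The Chow–Rashevskii theorem [12, Chapter 2] states that, for a bracket generating distribution on a connected manifold, the infimum of the lengths of horizontal curves joining two points is a finite distance that induces the usual topology.

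Thus $R_j$ and $R_{j+1}$ can be joined by horizontal curves whose lengths tend to zero. Spending at least unit time on each gives a 1-Lipschitz horizontal curve

$$R(\tau)=\big(\psi(\tau),\ W(\tau)\big),\qquad\tau\ge0,$$

where $\psi$ is the first column. The limit set of $W(\tau)\Lambda W(\tau)^T$ is $\Omega$. By horizontality, every column of $\dot W$ is parallel to $\psi$.

Take

$$h_k=\frac1{k+k_0},\qquad\tau_k=\lambda\sum_{i<k}h_i,\qquad\bar t_k=(\psi(\tau_k),0).$$

Assumption 3.1 holds for large $k_0$, and the constants below do not depend on $k_0$. By Theorem 3.1(c), the step of the new elements is nonzero and parallel to a unit vector $\hat s_k=\psi(\tau_k)+O(h_k)$.

Put $Q_k=Q(\hat s_k)$, $W_k=W(\tau_k)$ and $Y_k=Q_kW_k$. Since $Y_k=W_k+O(h_k)$, the columns of $Y_k$ form a uniformly well conditioned basis of $\hat s_k^\perp$. Moreover,

$$Q_{k+1}Y_k-Y_{k+1}=-\int_{\tau_k}^{\tau_{k+1}}Q_{k+1}\dot W\,d\tau-(Q_{k+1}\hat s_k)(\hat s_k^TW_k)=O(h_k^2).$$

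Indeed, the interval has length $\lambda h_k$, on it $Q_{k+1}\psi(\tau)=O(h_k)$, and both factors of the last product are $O(h_k)$. The columns of this difference lie in $\hat s_{k+1}^\perp$. Hence

$$Q_{k+1}Y_k=Y_{k+1}(I+N_k),\qquad N_k=O(h_k^2).$$

For large $k_0$, the products $P_k=(I+N_{k-1})\cdots(I+N_0)$, with $P_0=I$, converge to a nonsingular matrix $P$. Choose

$$X=Y_0P^{-1}\Lambda P^{-T}Y_0^T.$$

Since $Q_k\cdots Q_0Y_0=Y_kP_k$, the error of the first new element at iteration $k+1$ is

$$Y_kP_kP^{-1}\Lambda P^{-T}P_k^TY_k^T=W_k\Lambda W_k^T+o(1).$$

Its limit set is $\Omega$, because $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$. Superlinear convergence and Assumption 2.1 follow from Theorem 3.1(b). $\square$

## 5. Final Remarks

We have shown that convergence of the matrices is a property of the ordinary PSB, DFP and BFGS methods that partitioning can destroy. The cause is cancellation between overlapping elements. In the example, element residuals of order $h_k$ add up to an assembled residual of order $h_k^2$, both measured relative to the step. The former move the matrices, while the latter governs the iterates.

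The construction is not economical. For $d=5$ it has $9107$ variables and a large, though fixed, condition number, and Theorem 4.2 uses two elements with the same variables. The initial data are special, and we make no claim about typical runs. The least dimension in which divergence occurs, and whether it occurs for tridiagonal Hessians, remain to be determined.

## References

[1] A. Griewank, Ph. L. Toint, Partitioned variable metric updates for large structured optimization problems, Numerische Mathematik 39 (1982) 119–137.

[2] A. Griewank, Ph. L. Toint, Local convergence analysis for partitioned quasi-Newton updates, Numerische Mathematik 39 (1982) 429–448.

[3] H. Cao, L. Yao, A partitioned PSB method for partially separable unconstrained optimization problems, Applied Mathematics and Computation 290 (2016) 164–177.

[4] R.-P. Ge, M. J. D. Powell, The convergence of variable metric matrices in unconstrained optimization, Mathematical Programming 27 (1983) 123–143.

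[5] J. Stoer, The convergence of matrices generated by rank-2 methods from the restricted β-class of Broyden, Numerische Mathematik 44 (1984) 37–52.

[6] M. J. D. Powell, A new algorithm for unconstrained optimization, in: Nonlinear Programming, Academic Press, 1970, pp. 31–65.

[7] P. T. Boggs, J. W. Tolle, Convergence properties of a class of rank-two updates, Report NISTIR 4554, National Institute of Standards and Technology, 1991.

[8] K. Welzel, R. A. Hauser, Approximating higher-order derivative tensors using secant updates, arXiv:2301.11678.

[9] W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, arXiv:1309.7922.

[10] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

[11] S. Aubry, G. Abramovici, Chaotic trajectories in the standard map. The concept of anti-integrability, Physica D 43 (1990) 199–219.

[12] R. Montgomery, A Tour of Subriemannian Geometries, Their Geodesics and Applications, American Mathematical Society, 2002.
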